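# SHARP ESTIMATES FOR METHODS OF THE GRADIENT TYPE IN FINITE-DIMENSIONAL CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex function on $\mathbb R^d$, $d\ge2$, have an $M$-Lipschitz gradient and attain its minimum. We study descent with step sizes at most $\delta/M$ along directions $p$ subject only to $\|p\|\le\|f'\|$ and $(f',p)\ge\delta\|f'\|^2$. For fixed $d$ and $\delta\to0$, the worst-case ratio of the length of the trajectory to the diameter of the initial level set has exact order $\delta^{-2^{d-1}}$. The logarithm of the best constant in the $O(1/n)$ estimate in terms of the initial distance to the solutions has exact order $\delta^{-2^{d-2}}$. So has the logarithm of the factor by which this distance can grow. For every fixed $\delta<1$, the ratio is doubly exponential in $d$, and the constant and the factor are triply exponential. The upper bounds come from a sharp inequality for arbitrary sequences in nested convex sets.

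## Introduction

The direction used in a descent method is seldom the exact gradient. It may be scaled by a changing matrix, computed with an error, or reduced to its largest coordinate. Levitin and Polyak [1, Section 4] treated such methods in one scheme, in which only the size of the direction and its angle with the gradient are controlled. For a convex function with a bounded level set they proved convergence of the function values. For convergence of the points they imposed a further inequality on the function. This leaves a quantitative question: how much is lost when the gradient is replaced by an arbitrary direction at a given angle to it?

Three facts are known about the exact gradient method with short steps on a smooth convex function having a minimum. The distance to the solutions never increases. The error after $n$ steps is $O(1/n)$, with a constant determined by the initial distance and the step size. In $\mathbb R^d$ the length of the trajectory is at most $d^{O(d)}$ times the diameter of the initial level set.

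We find what becomes of these facts in the general scheme. All three survive in finite dimension, with constants whose dependence on the angle we determine. The exponent in this dependence doubles with each additional dimension. Moreover, an arbitrarily small fixed relative error in the gradient is enough to make the worst-case length doubly exponential in $d$, and the other two constants triply exponential.

Section 1 states the results. The upper estimates are proved in Sections 2–4 and the lower estimates in Sections 5 and 6. Section 7 treats constrained problems, and Section 8 discusses the meaning of the estimates for computation.

## 1. Statement of the problem and the results

We write $\|x\|$ for the Euclidean norm, $\rho(x,Q)$ for the Euclidean distance to a set, and $|x|_1$, $|x|_\infty$ for the other usual norms. The symbol $B_d$ denotes a number depending only on $d$, not necessarily the same at each occurrence, with $\log B_d=O(d\log d)$.

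Let $f$ be convex on $\mathbb R^d$, and let $M$ be a Lipschitz constant of $f'$. Suppose that the set $X^*$ of minimum points is non-empty, and let $f^*$ be the minimum value. For $0<\delta\le1$ consider all sequences such that

$$
x^{n+1}=x^n-\alpha_np^n,\quad \|p^n\|\le\|f'(x^n)\|,\quad (f'(x^n),p^n)\ge\delta\|f'(x^n)\|^2,\quad 0<\alpha_n\le\delta/M. \tag{1.1}
$$

The conditions on $p^n$ are (4.3) and (4.4) of [1], normalized so that $K_1=1$.

Put $\rho_0=\rho(x^0,X^*)$, and let $D_0$ be the diameter of $\{x:f(x)\le f(x^0)\}$. Denote by $\Lambda_d(\delta)$, $R_d(\delta)$, $C_d(\delta)$ the least constants for which

$$
\sum_{n}\|x^{n+1}-x^n\|\le\Lambda_d(\delta)D_0,\qquad
\rho(x^n,X^*)\le R_d(\delta)\rho_0,\qquad
f(x^n)-f^*\le\frac{C_d(\delta)\,\rho_0^2}{\alpha_0+\dots+\alpha_{n-1}} \tag{1.2}
$$

hold for all such $f$, $M$, all sequences (1.1) and all $n\ge1$. The first inequality is required when $D_0<\infty$.

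**Theorem 1.1**

Let $d\ge2$. For all $0<\delta\le1$,

$$
\Lambda_d(\delta)\le(B_d/\delta)^{2^{d-1}},\qquad \log R_d(\delta),\ \log C_d(\delta)\le(B_d/\delta)^{2^{d-2}}. \tag{1.3}
$$

For $0<\delta\le c$, where $c=2^{-23}$,

$$
\Lambda_d(\delta)\ge(c/\delta)^{2^{d-1}},\qquad \log R_d(\delta),\ \log C_d(\delta)\ge(c/\delta)^{2^{d-2}}. \tag{1.4}
$$

**Theorem 1.2**

Fix any $\delta\in(0,1)$. As $d\to\infty$, each of the numbers

$$
\log_2\log\Lambda_d(\delta),\qquad \log_2\log\log R_d(\delta),\qquad \log_2\log\log C_d(\delta)
$$

equals $d+O(\log d)$. The constant in the remainder may depend on $\delta$.

*Notes.* 1. The case $\delta=1$ is the gradient method, for which $R_d(1)\le1$ and $C_d(1)\le1/2$. The bound $\Lambda_d(1)\le d^{O(d)}$ goes back to Manselli and Pucci [2] for curves of steepest descent. For self-contracted curves and for the discrete method see [3–5]. Thus the behaviour for every $\delta<1$ is quite different from that for $\delta=1$.

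2. The examples giving the lower bounds have constant $\alpha_n$ and $\|p^n\|=\|f'(x^n)\|$. Hence $\|p^n-f'(x^n)\|\le\sqrt{2-2\delta}\,\|f'(x^n)\|$, and they are examples for the gradient method with a small relative error. For strongly convex functions the effect of such errors is much milder; see [6].

3. Finite length of descent sequences is usually derived from a Łojasiewicz inequality [7, 8]. The constants then depend on the function, and a smooth convex function need not satisfy any inequality of this kind [9, 10]. Arguments based on Fejér monotonicity require the changes of metric to be summable [11].

4. The closest geometric results known to us are [12, 13]. In [12], bounded curves that are self-contracted in a fixed norm are shown to have finite length. In [13], finite length is proved for a relaxed class of curves when the relaxation parameter is below $1/d$. It is also proved there for planar curves with a cone property, which include smooth planar curves crossing convex level lines at an angle bounded away from zero. The cone property alone is shown to be insufficient in $\mathbb R^3$. None of these works gives the dependence on $\delta$ found here.

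## 2. An inequality for nested convex sets

The following theorem assumes nothing about the directions of the steps.

**Theorem 2.1**

Let $Q_0\supset\dots\supset Q_N$ be convex sets in $\mathbb R^d$, and let $x^n\in Q_n$. Let $D$ be the diameter of $\{x^0,\dots,x^N\}$ and $L=\sum_{n<N}\|x^{n+1}-x^n\|$. Then

$$
\sum_{n<N}\rho(x^n,Q_{n+1})\le(5d)^d\,D^{\theta}L^{1-\theta},\qquad\theta=2^{1-d}. \tag{2.1}
$$

We need two lemmas. A *slice* of dimension $m$ is a subset of the cube $[-1,1]^d$ obtained by fixing the values of $d-m$ coordinates. For a non-empty convex compact set $A$ with support function $\sigma_A$, and a non-empty compact set $\Pi$, put

$$
u_\Pi(A,x)=\max_{\nu\in\Pi}\,[(\nu,x)-\sigma_A(\nu)].
$$

This function is convex in $x$, and it does not decrease when $A$ is made smaller.

**Lemma 2.1**

Let $\Pi$ be a slice of dimension $m\ge1$, and let $q$ be a positive integer. Let $\Pi'$ be the union of the $m(q+1)$ slices obtained by fixing one more coordinate at one of the values $-1+2i/q$, $0\le i\le q$. Then $w=u_\Pi-u_{\Pi'}$ satisfies

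$$
0\le w(A,x)\le\frac2q\max_{a\in A}|x-a|_1,\qquad |w(A,x)-w(A,y)|\le\frac2q|x-y|_1 .
$$

*Proof.* The set $\Pi'$ is the union of the boundaries of the cells, of side $2/q$, into which it divides $\Pi$. Let the concave function $\varphi(\nu)=\min_{a\in A}(\nu,x-a)$ attain its maximum on $\Pi$ at $\nu$, and its maximum on $\Pi'$ at $\nu'$.

The segment $[\nu,\nu']$ meets the boundary of a cell containing $\nu$ at some point $\nu''$. By concavity $\varphi(\nu'')\ge\varphi(\nu')$. So $\nu''$ is also a maximum point on $\Pi'$, and $|\nu-\nu''|_\infty\le2/q$. This gives the first assertion.

The vectors $\nu$ and $\nu''$ are subgradients at $x$ of $u_\Pi(A,\cdot)$ and $u_{\Pi'}(A,\cdot)$, respectively. Hence, on any line with direction $e$, the derivatives of these two convex functions differ almost everywhere by at most $(2/q)|e|_1$. Integration gives the second assertion. ∎

The next lemma allows sets that are only approximately nested, as will be needed in Section 3. Put $g_m=5^mm!$.

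**Lemma 2.2**

For $n=1,\dots,N$ let $A_n\supset A_n'$ be non-empty convex compact sets in $\mathbb R^d$, and let $x^n\in A_n$. Suppose that they all lie in a set of $|\cdot|_1$-diameter at most $D>0$, and let $\ell\ge1+D^{-1}\sum_{n<N}|x^{n+1}-x^n|_1$. Suppose that, for some $b\ge0$ and every slice $\Pi$ of dimension $m\le d-1$,

$$
E(\Pi):=\sum_{n<N}\max_{\Pi}|\sigma_{A_n'}-\sigma_{A_{n+1}}|\le bD\,\ell^{1-2^{-m}}. \tag{2.2}
$$

Then for every such slice

$$
G(\Pi):=\sum_{n}[u_\Pi(A_n',x^n)-u_\Pi(A_n,x^n)]\le(1+b)g_mD\,\ell^{1-2^{-m}}. \tag{2.3}
$$

Moreover,

$$
\sum_n\rho(x^n,A_n')\le2d(1+b)g_{d-1}D\,\ell^{1-2^{1-d}}. \tag{2.4}
$$

*Proof.* We use induction on $m$. If $\Pi=\{\nu\}$, then

$$
G(\Pi)=\sum_n[\sigma_{A_n}(\nu)-\sigma_{A_n'}(\nu)]\le D+E(\Pi)\le(1+b)D.
$$

Let $m\ge1$ and $t=2^{-m}$. Form $\Pi'=\bigcup_i\Pi_i$ as in Lemma 2.1, with $q=\lceil\ell^t\rceil$. Define $G(\Pi')$ by the same formula. We have $u_{\Pi'}=\max_iu_{\Pi_i}$, and none of the $u_{\Pi_i}$ decreases when $A_n$ is replaced by $A_n'$. The increase of the maximum is therefore at most the sum of the increases. Since $q+1\le3\ell^t$, the induction hypothesis gives

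$$
G(\Pi')\le\sum_iG(\Pi_i)\le3m\ell^t(1+b)g_{m-1}D\ell^{1-2t}.
$$

On the other hand,

$$
G(\Pi)-G(\Pi')=w(A_N',x^N)-w(A_1,x^1)+\sum_{n<N}[w(A_n',x^n)-w(A_{n+1},x^{n+1})].
$$

Replacing $A_n'$ by $A_{n+1}$ changes $w$ by at most $2\max_\Pi|\sigma_{A_n'}-\sigma_{A_{n+1}}|$. By Lemma 2.1 the right-hand side is thus at most

$$
2D\ell/q+2E(\Pi)\le2(1+b)D\ell^{1-t}.
$$

As $3mg_{m-1}+2\le g_m$, we obtain (2.3).

If $x^n\notin A_n'$, its $|\cdot|_1$-distance from $A_n'$ equals $u_\Pi(A_n',x^n)$ for one of the $2d$ facets $\Pi$ of the cube. Also $u_\Pi(A_n,x^n)\le0$, and all terms in (2.3) are non-negative. Summing (2.3) over the facets gives (2.4). ∎

*Proof of Theorem 2.1.* We may assume $D>0$. Replace $Q_n$ by the convex hull of $x^n,\dots,x^N$; this cannot decrease the left side of (2.1). Take $A_n=Q_n$, $A_n'=Q_{n+1}$ and $b=0$. Let $D_1\le L_1$ be the diameter and the length in the norm $|\cdot|_1$, and take $\ell=2L_1/D_1$. By (2.4) the sum is at most $4d\,g_{d-1}D_1^\theta L_1^{1-\theta}$. It remains to note that $D_1\le\sqrt d\,D$, $L_1\le\sqrt d\,L$ and $4d\sqrt d\,g_{d-1}\le(5d)^d$. ∎

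*Definition.* Let $0<\lambda\le1$. The sequence $x^n\in Q_n$ is *$\lambda$-transversal* to the nested convex sets $Q_n$ if $\rho(x^n,Q_{n+1})\ge\lambda\|x^{n+1}-x^n\|$ for all $n<N$.

**Theorem 2.2**

For a $\lambda$-transversal sequence in $\mathbb R^d$,

$$
L\le\lambda^{-1}\sum_{n<N}\rho(x^n,Q_{n+1})\le\big((5d)^d/\lambda\big)^{2^{d-1}}D. \tag{2.5}
$$

*Proof.* Let $W$ be the middle expression. Then $L\le W$, and (2.1) gives $\lambda W\le(5d)^dD^\theta W^{1-\theta}$. ∎

*Notes.* 1. For $d\ge2$ the exponent $\theta$ in (2.1) cannot be increased, whatever constant depending on $d$ is allowed. Otherwise the argument of Section 4 would contradict (1.4).

2. The idea of paying for the motion with the decrease of support functions is that of [2, 3], where they are averaged over all directions. Here we descend through slices, one dimension at a time. Each descent halves the exponent $t$.

## 3. The distance from a common point of the sets

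**Theorem 3.1**

Let $d\ge2$, let $x^0,\dots,x^N$ be $\lambda$-transversal to nested convex sets in $\mathbb R^d$, and let $x^*\in Q_N$. Then

$$
\|x^N-x^*\|\le\exp\big\{(B_d/\lambda)^{2^{d-2}}\big\}\,\|x^0-x^*\|. \tag{3.1}
$$

*Proof.* The plan is to project parts of the sequence centrally from $x^*$ and apply Lemma 2.2 in dimension $d-1$.

Take $x^*=0$, and replace $Q_n$ by the convex hull of $0,x^n,\dots,x^N$. Put $h_n=\|x^{n+1}-x^n\|$. Since $0\in Q_{n+1}$,

$$
\lambda h_n\le\|x^n\|. \tag{3.2}
$$

In particular, a sequence that reaches $0$ stays there. We may assume $|x^N|_\infty>|x^0|_\infty>0$.

(a) *Choice of blocks.* Start with the level $v=|x^N|_\infty$. Given a level $v>|x^0|_\infty$, let $a$ be the first index with $|x^{a+1}|_\infty\ge v$, and put $r=|x^a|_\infty$. Then $0<r<v\le r+h_a$. Take $r/4$ as the next level, and repeat as long as the level exceeds $|x^0|_\infty$.

The indices so obtained decrease. Numbering them in increasing order, we have $a_1<\dots<a_I$ and $r_{i+1}\ge4r_i$. The ratio of each level to the next is at most $4(1+h_a/r)$, so

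$$
\log\frac{|x^N|_\infty}{|x^0|_\infty}\le\sum_{i=1}^I\Big(\log4+\frac{h_{a_i}}{r_i}\Big). \tag{3.3}
$$

Divide the indices into $2d$ classes, according to a coordinate at which $|x^{a_i}|_\infty$ is attained and its sign. By (3.2), the last member of each class contributes at most $2+\sqrt d/\lambda$ to (3.3). It is therefore enough to estimate the contribution of the other members of one class.

Renumber this class as $a_1,\dots,a_{J+1}$, where $J\ge1$. Assume that the coordinate is the last one and is positive. For $j\le J$ let $b_j$ be the first index for which

$$
w_j:=(h_{a_j}+\dots+h_{b_j})/r_j\ge1/4 .
$$

Then $b_j<a_{j+1}$, and the $j$-th term of (3.3) is at most $7w_j$. We must estimate $W=\sum_{j\le J}w_j$, and we note that $J\le4W$.

In the block $a_j\le n\le b_j$ we have $\|x^n-x^{a_j}\|<r_j/4$. Hence

$$
x^n=y_n(z^n,1),\qquad \tfrac34r_j\le y_n\le\tfrac54r_j,\qquad |z^n|_\infty\le2 .
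$$

Also $|z^{n+1}-z^n|_\infty\le4h_n/r_j$ for $a_j\le n<b_j$.

(b) *Sections.* For $y>0$ put

$$
Z_n(y)=\{z\in[-2,2]^{d-1}:\ y(z,1)\in Q_n\}.
$$

These convex compact sets decrease in $n$. They also decrease in $y$, because $0\in Q_n$. The sets $Y_j=Z_{a_j}(r_j/2)$, $1\le j\le J+1$, are non-empty, and

$$
Y_j\supset Z_n(y)\supset Y_{j+1}\qquad(a_j\le n\le b_j+1,\quad r_j/2\le y\le2r_j). \tag{3.4}
$$

Let $n$ run through the $J$ blocks in order. We shall apply Lemma 2.2 to the points $z^n$ and the sets $A_n=Z_n(y_n)$, $A_n'=Z_{n+1}(y_n)$.

We can take $D=4d$. The $|\cdot|_1$-length of the path $z^n$ is at most $d$ within each block and at most $D$ between consecutive blocks, so we can take $\ell=2J$. Transversality gives $\rho(z^n,A_n')\ge\lambda h_n/y_n$, whence

$$
\sum_n\rho(z^n,A_n')\ge\tfrac45\lambda W. \tag{3.5}
$$

(c) *Verification of (2.2).* Let $\Pi$ be a slice of dimension $m\le d-2$, and put $\Delta_j=\max_\Pi(\sigma_{Y_j}-\sigma_{Y_{j+1}})$.

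The set $\{(z,s):s>0,\ (z,1)\in sQ_n\}$ is convex. Hence, for $\nu\in\Pi$ and $n$ as in (3.4), the function $s\mapsto\sigma_{Z_n(1/s)}(\nu)$ is concave and non-decreasing on $[1/(2r_j),2/r_j]$. Its oscillation there is at most $\Delta_j$. For $s\ge4/(5r_j)$ its slope is therefore at most $\tfrac{10}3r_j\Delta_j$.

The variation of $1/y_n$ within the $j$-th block is at most $4/(9r_j)$. So this block contributes at most $2\Delta_j$ to $E(\Pi)$. By (3.4), the passage to the next block contributes at most $\Delta_j+\Delta_{j+1}$. Thus

$$
E(\Pi)\le4\sum_{j\le J}\Delta_j .
$$

Choose $\nu_j\in\Pi$ at which $\Delta_j$ is attained, and $q^j\in Y_j$ with $(\nu_j,q^j)=\sigma_{Y_j}(\nu_j)$. Then $u_\Pi(Y_j,q^j)=0$ and $u_\Pi(Y_{j+1},q^j)\ge\Delta_j$. Apply (2.3), with $b=0$ and the same $D$ and $\ell$, to the points $q^j$ and the nested sets $Y_j$. This gives $\sum_j\Delta_j\le g_mD\ell^{1-2^{-m}}$. So (2.2) holds with $b=4g_{d-2}$.

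Now (2.4) in dimension $d-1$, together with (3.5) and $\ell\le8W$, yields $\lambda W\le B_dW^{1-2^{2-d}}$. Hence $W\le(B_d/\lambda)^{2^{d-2}}$, and (3.1) follows from (3.3). ∎

## 4. Upper estimates for methods of the gradient type

*Proof of (1.3).* From (1.1) and the Lipschitz condition,

$$
f(x^n)-f(x^{n+1})\ge\tfrac12\alpha_n\delta\|f'(x^n)\|^2\ge\tfrac12\delta\|f'(x^n)\|\,\|x^{n+1}-x^n\|. \tag{4.1}
$$

Put $Q_n=\{x:f(x)\le f(x^n)\}$. For $y\in Q_{n+1}$, convexity gives

$$
f(x^n)-f(x^{n+1})\le\|f'(x^n)\|\,\|x^n-y\|.
$$

If $f'(x^n)=0$, the step is zero. So every initial part of the sequence is $(\delta/2)$-transversal. Theorem 2.2 gives the bound for $\Lambda_d$.

Let $x^*$ be the point of $X^*$ nearest to $x^0$. By Theorem 3.1,

$$
\|x^n-x^*\|\le r:=\exp\{(B_d/\delta)^{2^{d-2}}\}\rho_0 ,
$$

which gives the bound for $R_d$.

Finally, $\varphi_n=f(x^n)-f^*$ satisfies $\varphi_n\le r\|f'(x^n)\|$. As long as $\varphi_{n+1}>0$, (4.1) gives $1/\varphi_{n+1}-1/\varphi_n\ge\alpha_n\delta/(2r^2)$. Hence

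$$
\varphi_n\le\frac{2r^2}{\delta(\alpha_0+\dots+\alpha_{n-1})}, \tag{4.2}
$$

which gives the bound for $C_d$. ∎

*Note.* Boundedness of the level set was used only to state the first estimate. Applying Theorem 2.2 with $D\le2r$ shows that the length is always at most $\exp\{(B_d/\delta)^{2^{d-2}}\}\rho_0$. In particular the sequence converges, and its limit lies in $X^*$ if $\sum\alpha_n=\infty$.

## 5. Construction of long curves

Let $\gamma(t)$ be a Lipschitz curve and $\nu(t)$ a continuous non-vanishing vector function. Put

$$
\Psi(s,t)=(\nu(s),\gamma(s)-\gamma(t)).
$$

*Definition.* The pair $(\gamma,\nu)$ on $[0,S]$ is a *$\delta$-curve* if $\Psi(s,t)\ge0$ for all $s\le t$ and, almost everywhere, $\|\gamma'\|$ is bounded away from zero and

$$
-(\nu,\gamma')\ge\delta\|\nu\|\,\|\gamma'\| .
$$

Its *ratio* is its length divided by its diameter.

**Theorem 5.1**

(1) If $d\ge2$ and $0<\delta\le c=2^{-23}$, then $\mathbb R^d$ contains a $\delta'$-curve with $\delta'>8\delta$ and ratio at least $2^{15}(c/\delta)^{2^{d-1}}$.

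(2) For every $\delta'\in(0,1)$ there is $d_0$ such that, for all $d\ge d_0$, $\mathbb R^d$ contains a $\delta'$-curve with ratio at least $2^{2^{d-d_0}}$.

We first construct bounded curves that violate the condition $\Psi\ge0$ only slightly. A *pattern of type $(\varepsilon,T)$* is a pair $(\gamma,\nu)$ defined for all real $t$, such that $\gamma$ is bounded, the last coordinate of $\nu$ equals $1$, and

$$
\Psi(s,t)\ge\varepsilon(t-s)\quad(0\le t-s\le T),\qquad \Psi(s,t)\ge-64\varepsilon T\quad(s\le t). \tag{5.1}
$$

Subtracting $64\varepsilon t$ from the last coordinate of $\gamma$ makes $\Psi\ge0$ for all $s\le t$. The resulting curve drifts only at the rate $64\varepsilon$, so we want $\varepsilon$ to be small. (Slowly drifting helices are used in a related way in [13].) We shall show that one more dimension allows $\varepsilon$ to be squared.

For $P\ge4T$ let $\zeta_{P,T}$ be a continuous $P$-periodic function that falls linearly by $1$ on $[-T,T]$ and rises linearly on $[T,P-T]$. Its rate of rise is at most $2/P$. Write $\Delta=t-s\ge0$. Then

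$$
\zeta(s)-\zeta(t)\ge-\min\{1,2\Delta/P\}. \tag{5.2}
$$

If $[s,t]$ contains a multiple of $P$, it overlaps an interval of fall in a length at least $\min\{\Delta,T\}$. In that case

$$
\zeta(s)-\zeta(t)\ge\frac{\min\{\Delta,T\}}{2T}-\frac{2\Delta}P. \tag{5.3}
$$

**Lemma 5.1**

Let a pattern of type $(\varepsilon,T)$ be given in $\mathbb R^k$. Let $0<\beta\le1/2$ and $\varepsilon\le2^{-20}\beta^2$. Then there is a pattern in $\mathbb R^{k+1}$ of type $(\varepsilon',T')$, for some $T'$, with

$$
\varepsilon'=2^{18}\varepsilon^2/\beta^2\le\varepsilon/4 .
$$

Regard $\mathbb R^k$ as a subspace by inserting a zero before the last coordinate. Then the first $k-1$ coordinates are unchanged, $\nu$ changes by at most $\beta$, $\gamma'$ changes by at most $2\beta$, and $-(\nu,\gamma')$ decreases by at most $2\varepsilon'$.

*Proof.* Put

$$
H=64\varepsilon T,\qquad P=\frac{\beta^2T^2}{8H},\qquad T'=\frac P8 .
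$$

Then $P\ge2^{11}T$ and $\varepsilon'T'=H$. Let $w(t)=\beta\,\mathrm{dist}(t,2P\mathbb Z)$ and $\zeta=\zeta_{P,T}$. Writing $\gamma=(x,z)$ and $\nu=(\mu,1)$, define

$$
\tilde\gamma=\Big(x,\ w,\ z-\frac{w^2}{2P}+8H\zeta\Big),\qquad\tilde\nu=\Big(\mu,\ \frac wP,\ 1\Big).
$$

Direct substitution gives

$$
\tilde\Psi(s,t)=\Psi(s,t)+\frac{(w(t)-w(s))^2}{2P}+8H[\zeta(s)-\zeta(t)].
$$

By (5.2), $\tilde\Psi\ge-9H\ge-64\varepsilon'T'$ for all $s\le t$. For the first inequality in (5.1) there are three cases.

- If $\Delta\le T$, then $\tilde\Psi\ge(\varepsilon-16H/P)\Delta=(\varepsilon-2\varepsilon')\Delta\ge\varepsilon'\Delta$.
- If $T\le\Delta\le T'$ and $[s,t]$ contains no multiple of $P$, then $|w(t)-w(s)|\ge\beta T$. Hence $\tilde\Psi\ge-H+4H-2H=H\ge\varepsilon'\Delta$.
- If $T\le\Delta\le T'$ and $[s,t]$ contains a multiple of $P$, then (5.3) gives $\tilde\Psi\ge-H+8H(\tfrac12-\tfrac14)=H\ge\varepsilon'\Delta$.

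The remaining assertions follow from $0\le w/P\le\beta$, $|w'|=\beta$, $8H|\zeta'|\le256\varepsilon\le\beta^2$, and

$$
(\tilde\nu,\tilde\gamma')=(\nu,\gamma')+8H\zeta'\le(\nu,\gamma')+2\varepsilon'. \qquad∎
$$

*Proof of Theorem 5.1.* Suppose that we have a pattern of type $(\varepsilon_0,T)$ in $\mathbb R^k$ whose first $k-1$ coordinates move with unit speed. Let $0<\beta\le1/2$, and suppose that $u:=2^{22}\varepsilon_0/\beta^2\le1$.

Apply Lemma 5.1 $m$ times, with $\beta_j=2^{-j}\beta$ at the $j$-th application. The numbers $u_j=2^{22}4^j\varepsilon_j/\beta^2$ satisfy $u_j=u_{j-1}^2$. The hypothesis of the $j$-th application is exactly $u_{j-1}\le1$, so all the applications are legitimate.

Now subtract $\omega t$ from the last coordinate, where $\omega=64\varepsilon_m\le2^{-16}\beta^2u^{2^m}$. We obtain a pair in $\mathbb R^{k+m}$ with $\Psi\ge0$ and $\|\gamma'\|\ge1$. In total:

$$
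\nu\text{ has changed by at most }\beta,\quad \gamma'\text{ by at most }3\beta,\quad -(\nu,\gamma')\text{ has decreased by at most }\varepsilon_0. \tag{5.4}
$$

On $[0,S]$ the length is at least $S$, and the diameter is at most $\mathrm{const}+\omega S$. For large $S$,

$$
\text{the ratio is at least }2^{15}u^{-2^m}. \tag{5.5}
$$

It remains to supply the initial patterns.

(1) Let $P=1/(200\delta)$, so that $P\ge2^{15}$. Put

$$
x(t)=\mathrm{dist}(t,2P\mathbb Z),\qquad r(t)=x'(t)\min\{1,\mathrm{dist}(t,P\mathbb Z)\},\qquad\zeta=\zeta_{P,2},
$$

where $r=0$ on $P\mathbb Z$, so that $r$ is continuous. Define

$$
\gamma=\Big(x,\ \frac{12\zeta-x^2/2}{P}\Big),\qquad\nu=\Big(\frac{x-r}{P},\ 1\Big).
$$

Then $\|\gamma'\|\le3/2$ and $\|\nu\|\le3/2$. With $\xi=x(t)-x(s)$,

$$
P\,\Psi(s,t)=\xi^2/2+r(s)\xi+12[\zeta(s)-\zeta(t)].
$$

Since $\xi^2/2+r(s)\xi\ge-1/2$, we always have $P\Psi\ge-25/2$.

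If $|\tau-s|\le1$ and the derivatives exist at $\tau$, then

$$
r(s)x'(\tau)-12\zeta'(\tau)\ge1/2 .
$$

Indeed, if $\tau$ is within $2$ of a multiple of $P$, the left side is at least $-1+3$. Otherwise $r(s)x'(\tau)=1$ and $12\zeta'(\tau)\le24/P$. It follows that $P\Psi\ge\Delta/2$ for $\Delta\le1$, and that $-(\nu,\gamma')\ge1/(2P)$.

Let $1\le\Delta\le P/96$. If $[s,t]$ contains no multiple of $P$, then $|\xi|\ge1$ and $r(s)\xi\ge0$, so $P\Psi\ge\frac12-\frac14$. If it contains one, then (5.3) gives $P\Psi\ge-\frac12+3-\frac14$. In both cases $P\Psi\ge1/4$.

Thus we have a planar pattern of type $(24/P^2,\,P/96)$. Take $\beta=1/2$ and $m=d-2$. Then $u\le(2^{15}/P)^2\le(\delta/c)^2$. By (5.4), the final curve satisfies $\|\nu\|\le2$, $\|\gamma'\|\le3$ and $-(\nu,\gamma')\ge1/(4P)$. So it is a $\delta'$-curve with $\delta'=1/(24P)>8\delta$, and (5.5) gives the stated ratio.

(2) Fix $\beta\le1/2$ and an integer $K\ge2^{23}/\beta^3$. Put $a_j=1-j/(K+1)$, and let $x(t)\in\mathbb R^{2K}$ have the coordinates

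$$
\frac1j\sqrt{\frac{2a_j}K}\,(\cos jt,\ \sin jt),\qquad j=1,\dots,K.
$$

Since $\sum a_j=K/2$, we have $\|x'\|=1$. Take $\gamma=(x,0)$ and $\nu=(-x'/\beta,1)$. Then

$$
\beta K\,\Psi(s,t)=2\sum_{j=1}^Ka_j\frac{\sin j\Delta}j=\int_0^\Delta(\Phi(\tau)-1)\,d\tau,\qquad
\Phi(\tau)=\frac{\sin^2((K+1)\tau/2)}{(K+1)\sin^2(\tau/2)},
$$

where $\Phi$ is the Fejér kernel. The expression is $2\pi$-periodic in $\Delta$, and $\Phi\ge0$, so it is at least $-2\pi$.

On $[0,\pi/(K+1)]$ we have $\Phi\ge4(K+1)/\pi^2$. Hence, for $\Delta\le1/2$,

$$
\int_0^\Delta\Phi\,d\tau\ge\min\{4(K+1)\Delta/\pi^2,\ 4/\pi\}\ge2\Delta .
$$

So this is a pattern of type $(1/(\beta K),1/2)$ in dimension $d_0=2K+1$, and $u\le1/2$.

Here $-(\nu,\gamma')=1/\beta$, $\|\nu\|\le1/\beta+1$ and $\|\gamma'\|=1$. By (5.4), the final curve satisfies

$$
\frac{-(\nu,\gamma')}{\|\nu\|\,\|\gamma'\|}\ge\frac{1-1/K}{(1+\beta+\beta^2)(1+3\beta)} .
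$$

This exceeds $\delta'$ when $\beta$ is small enough. Apply (5.5) with $m=d-d_0$. ∎

## 6. Lower estimates for methods of the gradient type

We now make the method follow a given curve.

**Lemma 6.1**

Let $(\gamma,\nu)$ be a $\delta'$-curve on $[0,S]$, normalized so that $\|\nu\|=1$. Let $0<\delta<\delta'$ and $0<S_1<S$. For sufficiently large $K$, the function

$$
F(x)=\int_0^Se^{-Kt}\,[(\nu(t),x-\gamma(t))_+]^2\,dt
$$

has the following property. Let $f=F+\psi$, where $\psi$ is convex, and $\psi'$ is Lipschitz and sufficiently small on the curve. Then for every sufficiently small $\alpha>0$ there are a sequence (1.1) with $\alpha_n=\alpha$ and an index $n_1$ such that:

- $x^n=\gamma(s_n)$ for $n\le n_1$, where $0=s_0<\dots<s_{n_1}$ and $S_1<s_{n_1}\le S$;
- $p^n=f'(x^n)$ for $n\ge n_1$.

Moreover, $\max_{n<n_1}(s_{n+1}-s_n)\to0$ as $\alpha\to0$.

*Proof.* The function $F$ is convex and has a Lipschitz gradient. Take $\eta>0$ with $6\eta<\delta'-\delta$. Choose $0<\tau\le S-S_1$ so that $\nu$ varies by at most $\eta$ on intervals of length $\tau$. For $s\le s'\le t\le s+\tau$ we then have

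$$
(\nu(s'),\gamma(s)-\gamma(t))\ge(\delta'-\eta)\int_s^t\|\gamma'\|. \tag{6.1}
$$

Let $s\le S_1$, and consider

$$
F'(\gamma(s))=2\int_0^Se^{-Kt}(\nu(t),\gamma(s)-\gamma(t))_+\,\nu(t)\,dt .
$$

The values $t\le s$ contribute nothing, because $\Psi(t,s)\ge0$. By (6.1), for $K\tau\ge1$ the vectors $\nu(t)$ with $s\le t\le s+\tau$ receive total weight at least $c_1e^{-Ks}/K^2$. The remaining ones receive weight at most $c_2e^{-K(s+\tau)}$. Here $c_1,c_2>0$ do not depend on $s$ or $K$.

For large $K$, therefore, $F'(\gamma(s))\ne0$, and its unit vector is within $4\eta$ of $\nu(s)$ for all $s\in[0,S_1]$. If $\psi'$ is small enough on the curve, the same holds for $f'$ with $5\eta$. By (6.1),

$$
(f'(\gamma(s)),\gamma(s)-\gamma(t))\ge\delta\,\|f'(\gamma(s))\|\,\|\gamma(s)-\gamma(t)\|\qquad(s\le S_1,\ s\le t\le s+\tau).
$$

As long as $s_n\le S_1$, let $s_{n+1}$ be the first $t>s_n$ with

$$
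\|\gamma(t)-\gamma(s_n)\|=\alpha\|f'(\gamma(s_n))\|,
$$

and put $p^n=(x^n-x^{n+1})/\alpha$. By (6.1), for small $\alpha$ this $t$ exists, and $s_{n+1}-s_n=O(\alpha)$ is at most $\tau$. So (1.1) holds when $\alpha\le\delta/M$. For fixed $\alpha$ the steps are bounded below, and $S_1$ is passed after finitely many of them. From then on take $p^n=f'(x^n)$. ∎

*Proof of (1.4) and of Theorem 1.2.*

(a) *The length.* Take a $\delta'$-curve in $\mathbb R^d$ with $\delta'>\delta$, diameter $D$ and ratio $\Lambda$. Let $U$ be the closed ball of radius $D$ about $\gamma(0)$, and let $\psi(x)=\mu\rho^2(x,U)$. This function and its gradient vanish on the curve. For large $\mu$ the initial level set of $f=F+\psi$ is bounded, with $D_0\le4D$.

If $S_1$ is near $S$ and $\alpha$ is small, the inscribed polygon of Lemma 6.1 has at least half the length of the curve. Hence

$$
\Lambda_d(\delta)\ge\Lambda/8. \tag{6.2}
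$$

(b) *A curve moving away from the origin.* Take a $\delta'$-curve $(\gamma,\nu)$ in $\mathbb R^{d-1}$ with ratio $\Lambda$. Let $0<\eta\le1$ satisfy $\delta'>(1+\eta)^3\delta$. Scale the curve to diameter $\eta$, put $\gamma(0)=0$, and use arc length as the parameter. Then $S=\eta\Lambda$. Define in $\mathbb R^d$

$$
\Gamma(t)=e^{\eta t}(\gamma(t),1),\qquad N(t)=\big(\nu(t),-(\nu(t),\gamma(t))\big). \tag{6.3}
$$

We have

$$
(N(t),\Gamma(t))=0,\qquad (N(s),\Gamma(s)-\Gamma(t))=e^{\eta t}\Psi(s,t),\qquad (N,\Gamma')=e^{\eta t}(\nu,\gamma').
$$

Also $\|N\|\le(1+\eta)\|\nu\|$ and $\eta e^{\eta t}\le\|\Gamma'\|\le(1+\eta)^2e^{\eta t}$. So $(\Gamma,N)$ is a $\delta''$-curve with $\delta''>\delta$. Its last coordinate grows from $1$ to $R=e^{\eta^2\Lambda}$.

For $d=2$ and $\delta\le c$ we use (6.3) instead with $\eta=1$, $\nu=1$ and $\gamma(t)=-4\delta t$ on $[0,1/(4\delta)]$. Then $-(N,\Gamma')=4\delta e^t$, $\|N\|\le\sqrt2$ and $\|\Gamma'\|\le2e^t$. The same conclusion holds, with $R=e^{1/(4\delta)}$.

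(c) *The distance and the rate.* Put $z=\Gamma(S)$, and choose $S_1$ so that $\|\Gamma(t)-z\|\le R/4$ on $[S_1,S]$. Apply Lemma 6.1 to $(\Gamma,N/\|N\|)$ with $\psi(x)=\mu[(x_d)_+]^2$, where $\mu>0$ is small.

The function $F$ vanishes at $0$ and at $z$. Consequently

$$
f^*=0,\qquad 0\in X^*\subset\{x_d\le0\},\qquad \rho_0=1,\qquad f(z)=\mu R^2 .
$$

For $n\ge n_1$ the steps are gradient steps with $\alpha\le1/M$, so the standard inequality

$$
\|x^{n+1}-z\|^2\le\|x^n-z\|^2+2\alpha[f(z)-f(x^{n+1})]\le\|x^n-z\|^2+2\alpha\mu R^2
$$

holds. Take $\alpha\le1/(16\mu)$ and $n=n_1+\lfloor1/(16\alpha\mu)\rfloor$. Then $\|x^n-z\|^2\le R^2/16+R^2/8<R^2/4$, and so $x_d^n\ge R/2$. It follows that $\rho(x^n,X^*)\ge R/2$ and $f(x^n)\ge\mu R^2/4$, while $\alpha n\ge1/(32\mu)$. Therefore

$$
R_d(\delta)\ge R/2,\qquad C_d(\delta)\ge R^2/128. \tag{6.4}
$$

(d) *Conclusion.* Use Theorem 5.1(1) in (6.2). Use it also, in dimension $d-1\ge2$ and with $\eta=1$, in (6.4); for $d=2$ use the curve given in (b). This proves (1.4).

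For fixed $\delta<1$, choose $\eta\in(0,1]$ and $\delta'$ with $(1+\eta)^3\delta<\delta'<1$, and use Theorem 5.1(2). For $d>d_0$ we obtain

$$
\Lambda_d(\delta)\ge\tfrac18\,2^{2^{d-d_0}},\qquad \log R\ge\eta^2\,2^{2^{d-1-d_0}} .
$$

By (6.4), the three numbers in Theorem 1.2 are at least $d-O(1)$. By (1.3) and $\log B_d=O(d\log d)$, they are at most $d+O(\log d)$. ∎

## 7. Gradient projection method with a variable metric

It is observed in [1, Section 5] that the general scheme, unlike the gradient method, cannot be transferred to constrained problems just by projecting. If the projection is made in the same metric that defines the direction, the estimates for the length and the distance remain valid.

Let $Q\subset\mathbb R^d$ be closed and convex, and let $x^0\in Q$. Let $x^{n+1}$ minimize

$$
(f'(x^n),x-x^n)+\tfrac12(H_n(x-x^n),x-x^n) \tag{7.1}
$$

over $x\in Q$, where the $H_n$ are symmetric matrices. No relation between successive $H_n$ is assumed.

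**Theorem 7.1**

Let $d\ge2$. Let $f$ be convex, with $M$-Lipschitz gradient, and let it attain its minimum on $Q$. Suppose that $mI\le H_n\le\kappa mI$ for all $n$, where $m\ge M$ and $m>0$. Let $x^*$ be the solution nearest to $x^0$, and let $D_0$ be the diameter of $\{x\in Q:f(x)\le f(x^0)\}$. Then

$$
\sum_n\|x^{n+1}-x^n\|\le(B_d\sqrt\kappa)^{2^{d-1}}D_0,\qquad
\|x^n-x^*\|\le\exp\big\{(B_d\sqrt\kappa)^{2^{d-2}}\big\}\|x^0-x^*\| .
$$

Neither power of $\kappa$ can be reduced.

*Proof.* Put $v^n=x^{n+1}-x^n$ and $e_n=(H_nv^n,v^n)^{1/2}/\sqrt m$. Then $\|v^n\|\le e_n$ and $\|H_nv^n\|\le\sqrt\kappa\,me_n$. The condition for a minimum in (7.1) is

$$
(f'(x^n)+H_nv^n,\ y-x^{n+1})\ge0\qquad(y\in Q). \tag{7.2}
$$

Together with convexity and the Lipschitz condition, it gives

$$
f(x^n)-f(x^{n+1})\ge\tfrac12me_n^2,\qquad f(x^{n+1})-f(y)\le2\sqrt\kappa\,me_n\|x^{n+1}-y\|\quad(y\in Q). \tag{7.3}
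$$

These are the sufficient decrease and relative error conditions of [8]. Taking $n=0$ and $y=x^*$ in (7.2), we also get

$$
0\le f(x^1)-f(x^*)\le(H_0v^0,x^*-x^0)-\tfrac12me_0^2 .
$$

Hence $e_0\le2\sqrt\kappa\,\|x^0-x^*\|$.

Call $n\ge1$ *regular* if $e_n\ge e_{n-1}/2$. For regular $n$, (7.3) shows that the distance from $x^n$ to $\{y\in Q:f(y)\le f(x^{n+1})\}$ is at least $e_n/(8\sqrt\kappa)$. The sum of the $e_i$ from a regular index $n$ up to, but not including, the next regular index is at most $2e_n$. The sum before the first regular index is at most $2e_0$.

Fix $N$. The points with regular indices less than $N$, followed by $x^N$, thus form a $\lambda$-transversal sequence for their level sets in $Q$, with $\lambda=1/(16\sqrt\kappa)$. The middle expression in (2.5) for this sequence bounds the sum of the $e_i$, $i<N$, from the first regular index on. Both estimates now follow from Theorems 2.2 and 3.1 and the bound for $e_0$.

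For the last assertion take $Q=\mathbb R^d$ and the examples of Section 6. In them $p^n$ and $f'(x^n)$ have equal norms and form an angle $\phi$ with $\cos\phi\ge\delta$. In a suitable orthonormal basis of their plane they are the same multiple of $(\cos\frac\phi2,-\sin\frac\phi2)$ and $(\cos\frac\phi2,\sin\frac\phi2)$. The matrix

$$
\frac1{\cos\phi}\begin{pmatrix}1&\sin\phi\\ \sin\phi&1\end{pmatrix}
$$

takes the first vector to the second, and its eigenvalues lie in $[\delta/2,2/\delta]$. Extend it by the identity and divide by $\alpha$ to obtain $H_n$. For small $\alpha$ the examples become sequences (7.1) with $m=\delta/(2\alpha)\ge M$ and $\kappa=4/\delta^2$. The lower bounds (1.4) then apply. ∎

## 8. The computational aspect

The three estimates (1.2) should be compared with one that does not involve the dimension. When the level set is bounded, (4.2) also holds with $r=D_0$. For the gradient method $D_0$ can be replaced by $\rho_0$ at no cost. Theorem 1.2 shows that, for any fixed $\delta<1$, this replacement costs a triply exponential factor in the worst case. In particular, no dimension-free estimate of the third form in (1.2) exists for the gradient method with any fixed non-zero relative error. A bound on the level set is therefore a substantive hypothesis in dimension-free $O(1/n)$ estimates for these methods.

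The lower bounds concern the worst choice of the function and of the directions allowed by (1.1). They are reached only after very many iterations. They do not show that a particular rule, such as steepest descent in a fixed norm, behaves so badly. They do show that a better estimate for such a rule must use more than its angle with the gradient.

One gap remains in the constants. The powers of $\delta$ in Theorem 1.1 are exact, but the base $B_d$ in the upper bounds grows with $d$, while the base $c$ in the lower bounds does not. This is the source of the remainder $O(\log d)$ in Theorem 1.2. We do not know whether $B_d$ can be replaced by an absolute constant.
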